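\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsthm,braket,bm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\hW}{\widehat W}
\newcommand{\hR}{\widehat{\mathsf R}_{\mathcal T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Learning sparse Wigner functions by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wigner function of a bosonic mode can be measured one phase-space point at a time, and a dense scan becomes costly at high energy. Tang \textit{et al.} showed that Lasso regression needs only logarithmically many points, in terms of the effective dimension, for states that are sparse in Fock states or in coherent states. Their proof for coherent states relies on the Gaussian frame theorem, the decay of canonical dual windows, and Gelfand--Shilov spaces. Here we give a short, self-contained proof of both guarantees. Completing a square expands any Gaussian in modulated Gaussians whose centers lie on a lattice. Applying this identity twice, once in position and once in frequency, produces the required Gabor expansion on every lattice with $ab<1$. Hoeffding's inequality and convexity then bound the prediction error. The estimators, feature maps, and sample complexities are those of the original theorems.
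\end{abstract}

\maketitle

\section{Introduction}

Continuous-variable (CV) quantum states are often characterized through their Wigner functions, whose values can be read out by displaced parity measurements~\cite{LD}. Each phase-space point is a separate measurement setting, and determining a general state on $d$ Fock levels takes of order $d^2$ settings. Many states of experimental interest, including binomial code states and cat states, have only a few components, so one expects to learn them from far fewer points.

Tang \textit{et al.}~\cite{Tang} confirmed this expectation with two theorems on $\ell_1$-constrained least squares, known as the Lasso. The first concerns states that are sparse in the Fock basis, where the Wigner function is already a short combination of the features. The second, which takes most of the work, concerns superpositions of a few coherent states. Their Wigner functions consist of modulated Gaussians at unknown positions and frequencies, whereas the features lie on a fixed lattice. Ref.~\cite{Tang} bridges this mismatch with the canonical dual of a Gabor frame, and controls that dual by quoting several theorems of time-frequency analysis. This suggests a question: \textit{Can the lattice expansion simply be written down?}

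Here we show that it can. A lattice sum of Gaussians with Gaussian weights equals a wider Gaussian times a positive periodic function. Dividing by this function introduces only a Fourier series, whose terms are modulations. The center of a Gaussian can therefore be moved onto a lattice at the price of changing its width. The Fourier transform of the same identity moves the frequency onto a lattice and changes the width in the opposite direction. The two steps together give the expansion. For the statistical part we use a known elementary argument for the Lasso~\cite{GR,Chatterjee}.

Sec.~\ref{sec:wigner} recalls the facts about Wigner functions that we need, and Sec.~\ref{sec:model} describes the learning model. Sec.~\ref{sec:results} states the two theorems. Sec.~\ref{sec:discussion} compares the proofs, and Sec.~\ref{sec:conclusion} concludes. Earlier work and the complete proofs are in the Appendix.

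\section{Wigner functions and parity measurements}
\label{sec:wigner}

Let $D(\alpha)=e^{\alpha\hat a^\dagger-\alpha^*\hat a}$ be the displacement operator and $\Pi(\alpha)=D(\alpha)(-1)^{\hat n}D(-\alpha)$ the displaced parity. The Wigner function of a trace-class operator $A$ is
\begin{equation}
W_A(\alpha)=\frac2\pi\tr\bigl(A\,\Pi(\alpha)\bigr),\qquad \alpha\in\mathbb C .
\end{equation}
It is linear in $A$ and satisfies $W_{A^\dagger}=W_A^*$. Since $\Pi(\alpha)$ is unitary, $|W_{\ket{\phi}\bra{\chi}}|\le 2/\pi$ for unit vectors $\phi,\chi$. The coherent states $\ket\beta=D(\beta)\ket0$ obey
\[
\Pi(\alpha)\ket\beta=e^{-2i\Im(\beta^*\alpha)}\ket{2\alpha-\beta},
\qquad
\braket{\gamma|\beta}=e^{-|\beta-\gamma|^2/2+i\Im(\gamma^*\beta)},
\]
and hence
\begin{equation}\label{eq:cross}
W_{\ket\beta\bra\gamma}(\alpha)=\frac2\pi\,e^{i\Im(\beta^*\gamma)}
\exp\left(-2\Bigl|\alpha-\frac{\beta+\gamma}{2}\Bigr|^2+2i\,\Im\bigl[(\gamma-\beta)^*\alpha\bigr]\right).
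\end{equation}
A measurement of $\Pi(\alpha)$ on a state $\rho$ has outcomes $\pm1$. The average over a fixed number of shots, multiplied by $2/\pi$, is an unbiased estimate of $W_\rho(\alpha)$ with values in $[-2/\pi,2/\pi]$.

\section{An overview of the learning model}
\label{sec:model}

We work in the setting of Ref.~\cite{Tang}. Write $W$ for the unknown Wigner function, and fix $\epsilon>0$ and $0<\delta<1/2$. The dataset is $\cT=\{(\alpha_i,y_i)\}_{i=1}^{\cN}$, where the points $\alpha_i$ are drawn independently from an arbitrary distribution $\mathbb D$ on phase space. The real labels satisfy
\begin{equation}\label{eq:labels}
\Pr\Bigl[\,|y_i-W(\alpha_i)|\le\sqrt{\epsilon/4}\,\Bigr]\ge 1-\delta/\cN
\qquad\text{for each } i .
\end{equation}
This condition allows biased and dependent label errors. We call $\cT$ \textit{parity data} if the pairs $(\alpha_i,y_i)$ are independent and identically distributed, $|y_i|\le2/\pi$, and $\mathbb E[y_i\,|\,\alpha_i]=W(\alpha_i)$, as is the case for the measurement above.

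For a real feature map $\bm\Phi=(\Phi_1,\dots,\Phi_{d_f})$, the model with parameters $\bm\eta\in\mathbb R^{d_f}$ is $\hW_{\bm\eta}=\langle\bm\eta,\bm\Phi\rangle$. The training error and the risk of a model $\hW$ are
\begin{equation}
\hR(\hW)=\frac1\cN\sum_{i=1}^{\cN}|\hW(\alpha_i)-y_i|^2,
\qquad
\mathsf R(\hW)=\mathbb E_{\alpha\sim\mathbb D}|\hW(\alpha)-W(\alpha)|^2 .
\end{equation}
A model is \textit{feasible} if $\|\bm\eta\|_1\le t$, and a \textit{Lasso solution} is any feasible model of least training error.

\section{Guarantees for learning sparse Wigner functions}
\label{sec:results}

\subsection{States with sparse Fock support}

A density matrix $\rho=\sum_{m,n=0}^{d-1}\rho_{mn}\ket m\bra n$ is $s^2$-sparse if at most $s^2$ of its entries are nonzero. The $d_f=d^2$ features are the functions $W_{\ket n\bra n}$, together with the real and imaginary parts of $W_{\ket m\bra n}$ for $m<n$.

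\begin{theorem}[Theorem 1 of Ref.~\cite{Tang}]\label{thm:fock}
Let $\rho$ be $s^2$-sparse, let $t=\sqrt2\,s$, and assume Eq.~\eqref{eq:labels}. For every $\mathbb D$, a sample size
\begin{equation}
\cN=O\left(\frac{s^4}{\epsilon^2}\log\frac d\delta\right)
\end{equation}
ensures that, with probability at least $1-2\delta$, every Lasso solution has $\mathsf R(\hW)\le\epsilon$. For parity data, the conclusion extends to every feasible model with $\hR(\hW)\le\epsilon/2$.
\end{theorem}

The proof is in Sec.~\ref{app:fock}, where we also recover the explicit constants that Ref.~\cite{Tang} gives for approximate minimizers.

\subsection{States with sparse coherent-state support}

Next, consider a normalized state
\begin{equation}\label{eq:state}
\ket\psi=\sum_{j=1}^s\psi_j\ket{\beta_j},
\qquad |\beta_j|\le R,
\qquad |\beta_j-\beta_\ell|\ge\Delta\quad(j\ne\ell),
\end{equation}
and suppose, as in Ref.~\cite{Tang}, that $\kappa:=1-(s-1)e^{-\Delta^2/2}$ is positive. We use real coordinates $r=\sigma(\Re\alpha,\Im\alpha)$. The main text of Ref.~\cite{Tang} takes $\sigma=1$ and its appendix takes $\sigma=\sqrt2$, and we allow either value. Fix any $a,b>0$ with $ab<1$. The Gabor atoms are
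\begin{equation}\label{eq:atoms}
G_{n,k}(r)=e^{2\pi i\langle bn,r\rangle}e^{-\pi\|r-ak\|_2^2},\qquad n,k\in\Z^2 .
\end{equation}
The features are the real and imaginary parts of the atoms with $\|n\|_\infty\le N$ and $\|k\|_\infty\le K$. After removing the zero function and repetitions up to sign, there are $d_f=(2N+1)^2(2K+1)^2$ of them.

\begin{theorem}[Theorem 2 of Ref.~\cite{Tang}]\label{thm:gabor}
Let the target be the state in Eq.~\eqref{eq:state}, assume Eq.~\eqref{eq:labels}, and put $R_*=R+\log\bigl(e+s/(\kappa\sqrt\epsilon)\bigr)$. There are parameters $t=O(s/\kappa)$ and $N,K=O(R_*)$, determined by $a,b,s,\kappa,R,\epsilon$, such that for every $\mathbb D$ a sample size
\begin{equation}\label{eq:gaborN}
\cN=O\left(\frac{s^4}{\epsilon^2\kappa^4}\log\frac{R_*}{\delta}\right)
\end{equation}
ensures that, with probability at least $1-2\delta$, every Lasso solution has $\mathsf R(\hW)\le\epsilon$. The implied constants depend only on $a$ and $b$.
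\end{theorem}

Eq.~\eqref{eq:gaborN} is the bound $\tilde O(s^4\epsilon^{-2}\kappa^{-4}\log(R/\delta))$ with its doubly logarithmic terms displayed, and it matches the detailed form in Theorem~4 of Ref.~\cite{Tang}. The proof is in Sec.~\ref{app:gabor}.

\section{Discussions}
\label{sec:discussion}

Both the original proof and the present one first find a feasible model that is uniformly close to $W$, and then compare the Lasso solution with it. They differ in how each step is carried out.

\textit{Approximation.} Ref.~\cite{Tang} uses the theorem that the atoms~\eqref{eq:atoms} form a frame~\cite{Lyubarskii,SW}, and applies a decay theorem for canonical dual windows~\cite{Strohmer} in time and in frequency. It then invokes a characterization of Gelfand--Shilov spaces and a mapping property of the short-time Fourier transform, and estimates lattice tails by counting shells. None of these steps is needed here. The Lasso only requires some expansion with small, localized coefficients, and Lemmas~\ref{lem:round} and~\ref{lem:lattice} construct one from the quadratic identity~\eqref{eq:square}. We make no claim about the canonical coefficients, which do not appear in the theorems.

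\textit{Generalization.} The squared loss is a quadratic form in the parameters, so it is enough to estimate the entries of one matrix. This replaces the Rademacher complexity bound quoted in Ref.~\cite{Tang}. Convexity handles the passage from the noisy labels to the true function $W$.

\textit{Label noise.} For exact Lasso solutions, Eq.~\eqref{eq:labels} is our only assumption on the labels. For approximate minimizers in the Fock case we also use the unbiasedness of parity measurements. An example in Sec.~\ref{app:fock} shows that the explicit bound of Ref.~\cite{Tang} for such minimizers can fail for biased labels.

\section{Conclusions}
\label{sec:conclusion}

The two sample complexity bounds of Ref.~\cite{Tang} follow from elementary algebra and three textbook facts: Hoeffding's inequality, the Fourier transform of a Gaussian, and the exponential decay of the Fourier coefficients of an analytic periodic function. The density condition $ab<1$ enters only once, to ensure that $ab$ and $1-ab$ are the weights of a convex combination.

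\section{Appendix}

Sec.~\ref{app:related} records the origin of the ideas used here. Sec.~\ref{app:fock} proves two statistical lemmas and Theorem~\ref{thm:fock}. Sec.~\ref{app:gabor} constructs the Gabor expansion and proves Theorem~\ref{thm:gabor}.

\subsection{Related works}
\label{app:related}

The theorems and feature maps are due to Tang \textit{et al.}~\cite{Tang}. We also keep their Cauchy--Schwarz bound on the Fock coefficients, their decomposition of $W$ into the modulated Gaussians~\eqref{eq:cross}, and their amplitude bound $(\sum_j|\psi_j|)^2\le s/\kappa$, all of which are reproved here.

Controlling the Lasso through the entries of an empirical second-moment matrix is a standard device, used by Greenshtein and Ritov~\cite{GR}. Chatterjee~\cite{Chatterjee} combines it with projection onto a convex set, for a linear model with Gaussian noise. Lemmas~\ref{lem:moment} and~\ref{lem:lasso} adapt that argument to bounded label errors and an approximate model.

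The frame property of the Gaussian for $ab<1$ was proved by Lyubarskii~\cite{Lyubarskii} and by Seip and Wallst\'en~\cite{SW} using entire functions. A recent proof by Lemvig~\cite{Lemvig}, for a larger class of windows, combines a pre-Gramian criterion with Jensen's formula. Explicit dual windows were constructed by Janssen~\cite{Janssen94} from Bastiaans' function, and by Gr\"ochenig and Lyubarskii~\cite{GL} from the Weierstrass sigma function. These offer another route to localized expansions, through duality theory and estimates for special functions.

The two ingredients of Lemma~\ref{lem:round} are known separately. Lattice sums of Gaussians that reproduce a function up to a periodic error occur in Gaussian gridding~\cite{DR}, in approximate approximation~\cite{MS}, and in Gaussian randomized rounding~\cite{Peikert}. There the parameters are chosen to make the error small. The Fourier series of a reciprocal theta function is a classical tool for Gaussian systems; see Janssen~\cite{Janssen96} and Grohs and Liehr~\cite[Sec.~2.2]{GrohsLiehr}. Janssen and Strohmer~\cite{JS} divide by positive theta functions in both time and frequency to transfer the frame property from the Gaussian to the hyperbolic secant. What we add is the two-step construction in Lemma~\ref{lem:lattice}, in which the intermediate width is chosen so that the correction terms fall exactly on the given lattice. We are not aware of an earlier occurrence of this argument, or of another published proof of Theorem~\ref{thm:gabor}.

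\subsection{Proof of Theorem~\ref{thm:fock}}
\label{app:fock}

\begin{theorem}[Quantitative form of Theorem~\ref{thm:fock}]\label{thm:fockq}
Let $\rho$ be $s^2$-sparse and let $1+\sqrt2(s-1)\le t\le\sqrt2\,s$.

(a) If Eq.~\eqref{eq:labels} holds and $\cN\ge800\,s^4\epsilon^{-2}\log(2d^4/\delta)$, then with probability at least $1-2\delta$ every Lasso solution has $\mathsf R(\hW)\le\epsilon$.

(b) For parity data, with probability at least $1-\delta$ every feasible model satisfies
\begin{equation}\label{eq:parity}
\mathsf R(\hW)\le\hR(\hW)+\frac{4(t+1)^2}{\pi^2}\sqrt{\frac{2\log(8d^4/\delta)}{\cN}} .
\end{equation}
\end{theorem}

At the sample size in (a), the last term of Eq.~\eqref{eq:parity} is below $\epsilon/2$, so both claims of Theorem~\ref{thm:fock} follow. The proof uses two lemmas, the second of which also serves for Theorem~\ref{thm:gabor}. We recall Hoeffding's inequality~\cite{Hoeffding}: an average of $\cN$ independent variables in $[-M,M]$ deviates from its mean by more than $x$ with probability at most $2e^{-\cN x^2/(2M^2)}$.

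\begin{lemma}[Second moments]\label{lem:moment}
Let $X_1,\dots,X_\cN$ be independent copies of a random vector $X\in[-B,B]^m$. With probability at least $1-\delta$, all $\bm\zeta\in\mathbb R^m$ satisfy
\begin{equation}
\mathbb E\langle\bm\zeta,X\rangle^2\le\frac1\cN\sum_{i=1}^{\cN}\langle\bm\zeta,X_i\rangle^2
+B^2\|\bm\zeta\|_1^2\sqrt{\frac{2\log(2m^2/\delta)}{\cN}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $E=\mathbb E[XX^\top]-\cN^{-1}\sum_iX_iX_i^\top$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $m^2$ entries of $E$ have modulus at most $B^2\sqrt{2\log(2m^2/\delta)/\cN}$. Now use $\bm\zeta^\top E\bm\zeta\le\|\bm\zeta\|_1^2\max_{j,\ell}|E_{j\ell}|$.
\end{proof}

\begin{lemma}[From approximation to learning]\label{lem:lasso}
Suppose that the features are bounded in modulus by $1$, that Eq.~\eqref{eq:labels} holds, and that some feasible model $W_0$ satisfies $\|W-W_0\|_\infty\le\sqrt\epsilon/10$. If
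\begin{equation}\label{eq:size}
\cN\ge\frac{200\,t^4}{\epsilon^2}\log\frac{2d_f^2}{\delta},
\end{equation}
then with probability at least $1-2\delta$ every Lasso solution has $\mathsf R(\hW)\le\epsilon$.
\end{lemma}

\begin{proof}
With probability at least $1-2\delta$, all label errors are at most $\sqrt\epsilon/2$ and Lemma~\ref{lem:moment} holds for $X=\bm\Phi(\alpha)$ with $B=1$. We work on this event. Write $\|\cdot\|_\cT$ for the root mean square over the sample and $\langle\cdot,\cdot\rangle_\cT$ for its inner product. A Lasso solution $\hW$ is a nearest point to $y$ in a convex set containing $W_0$, so $\langle y-\hW,W_0-\hW\rangle_\cT\le0$. Expanding $\|y-W_0\|_\cT^2$ around $\hW$ gives
\[
\|\hW-W_0\|_\cT\le\|y-W_0\|_\cT\le0.6\sqrt\epsilon .
\]
The coefficient vector of $\hW-W_0$ has $\ell_1$ norm at most $2t$. By Lemma~\ref{lem:moment} and Eq.~\eqref{eq:size},
\[
\mathbb E_{\alpha\sim\mathbb D}|\hW(\alpha)-W_0(\alpha)|^2\le0.36\,\epsilon+0.4\,\epsilon\le(0.9\sqrt\epsilon)^2 .
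\]
The triangle inequality in $L^2(\mathbb D)$ yields $\mathsf R(\hW)^{1/2}\le0.9\sqrt\epsilon+0.1\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fockq}]
By Cauchy--Schwarz, $\sum_{m,n}|\rho_{mn}|\le s\sqrt{\tr\rho^2}\le s$. The coefficients of $W$ in the real features are $\rho_{nn}$ and, for $m<n$, $2\Re\rho_{mn}$ and $-2\Im\rho_{mn}$. Their $\ell_1$ norm is at most $1+\sqrt2\sum_{m\ne n}|\rho_{mn}|\le1+\sqrt2(s-1)$. Thus $W$ is feasible, and (a) is Lemma~\ref{lem:lasso} with $W_0=W$.

For parity data, unbiasedness gives $\mathbb E|\hW_{\bm\eta}(\alpha)-y|^2=\mathsf R(\hW_{\bm\eta})+\mathbb E|W(\alpha)-y|^2\ge\mathsf R(\hW_{\bm\eta})$ for each $\bm\eta$. Part (b) is then Lemma~\ref{lem:moment} with $X=(\bm\Phi(\alpha),y)$, $\bm\zeta=(\bm\eta,-1)$, $B=2/\pi$, and $m=d^2+1\le2d^2$.
\end{proof}

We close this subsection by comparing constants; nothing later depends on this. Take $t=\min\{\sqrt2\,s,2s-1\}$, which equals $\sqrt2\,s$ for $s\ge2$. Suppose that each parity label is within $\epsilon_0$ of its true value with probability at least $1-\delta/\cN$, and that a feasible $\hW$ minimizes the training error up to $\epsilon_1$. Since $W$ is feasible, $\hR(\hW)\le\epsilon_0^2+\epsilon_1$ with probability at least $1-\delta$. Using $t+1\le2s$ and $8d^4\le(2d^2)^4$ in Eq.~\eqref{eq:parity}, we get with probability at least $1-2\delta$
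\begin{equation}\label{eq:explicit}
\mathsf R(\hW)\le\epsilon_0^2+\epsilon_1+\frac{32s^2}{\pi^2\sqrt\cN}\left(\sqrt{2\log(2d^2)}+\sqrt{\tfrac12\log\tfrac1\delta}\right),
\end{equation}
which is the bound in Theorem~3 of Ref.~\cite{Tang}. Accuracy of the labels alone does not imply it. Take the vacuum, let $\mathbb D$ be concentrated at the origin, and set every label to $2/\pi-\epsilon_0$. For small $\epsilon_0,\epsilon_1>0$, the multiple of $W$ with value $2/\pi-\epsilon_0-\sqrt{\epsilon_1}$ at the origin is feasible and has training error $\epsilon_1$. Its risk is $(\epsilon_0+\sqrt{\epsilon_1})^2$, which violates Eq.~\eqref{eq:explicit} for large $\cN$.

\subsection{Proof of Theorem~\ref{thm:gabor}}
\label{app:gabor}

By Lemma~\ref{lem:lasso}, it remains to find a feasible model close to $W$. Both Eq.~\eqref{eq:cross} and the atoms factor over the two coordinates, so we begin in one dimension.

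\subsubsection{Lemmas for Proposition~\ref{prop:trunc}}

For $p>0$ and $z=(u,v)\in\mathbb R^2$, let
\begin{equation}
g_{p,z}(x)=e^{-\pi p(x-u)^2+2\pi ivx},\qquad x\in\mathbb R ,
\end{equation}
be the Gaussian with center $u$ and frequency $v$. From now on, $|\cdot|$ applied to a real vector is the maximum norm. We call a countable expansion $g_{q,z}=\sum_wc_w\,g_{p,w}$ \textit{$(C,\nu)$-localized} if
\begin{equation}\label{eq:local}
\sum_w|c_w|\,e^{\nu|w-z|}\le C .
\end{equation}
For $\nu>0$, such a series converges absolutely in both the uniform norm and $L^1(\mathbb R)$. The property persists when $C$ is increased or $\nu$ is decreased.

\begin{lemma}[Rounding the center or the frequency]\label{lem:round}
Let $p,h>0$ and $0<\tau<1$. There are $C,\nu>0$, depending only on $p,h,\tau$, such that every $z=(u,v)$ admits $(C,\nu)$-localized expansions
\begin{align}
g_{(1-\tau)p,\,z}&=\sum_wc_w\,g_{p,w}, & w&\in h\Z\times\bigl(v+\tfrac\tau h\Z\bigr),\label{eq:center}\\
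g_{p/(1-\tau),\,z}&=\sum_wc'_w\,g_{p,w}, & w&\in\bigl(u+\tfrac\tau h\Z\bigr)\times h\Z .\label{eq:freq}
\end{align}
\end{lemma}

\begin{proof}
Completing the square in $y$ gives
\begin{equation}\label{eq:square}
\tau(x-y)^2+(1-\tau)(u-y)^2=\tau(1-\tau)(x-u)^2+\bigl(\tau x+(1-\tau)u-y\bigr)^2 .
\end{equation}
Multiply by $-\pi p/\tau$, exponentiate, and sum over $y=hk$ with $k\in\Z$. The result is
\begin{equation}\label{eq:theta}
\sum_{k}\omega(hk-u)\,e^{-\pi p(x-hk)^2}=e^{-\pi(1-\tau)p(x-u)^2}\,\vartheta\bigl(\tau x+(1-\tau)u\bigr),
\end{equation}
where
\[
\omega(y)=e^{-\pi p(1-\tau)y^2/\tau},\qquad \vartheta(\xi)=\sum_ke^{-\pi p(\xi-hk)^2/\tau}.
\]
The function $\vartheta$ is entire, $h$-periodic, and positive on $\mathbb R$. By compactness of a period, it has no zeros in some strip $|\Im\xi|\le\nu$ with $\nu>0$. Shifting the contour in the Fourier coefficients of $1/\vartheta$ to an edge of this strip gives
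\[
\frac1{\vartheta(\xi)}=\sum_{n\in\Z}\theta_n\,e^{2\pi in\xi/h}\quad(\xi\in\mathbb R),\qquad |\theta_n|=O\bigl(e^{-2\pi\nu|n|/h}\bigr).
\]
Dividing Eq.~\eqref{eq:theta} by its $\vartheta$ factor and multiplying by $e^{2\pi ivx}$, we obtain
\begin{equation}
g_{(1-\tau)p,\,z}=\sum_{k,n}\omega(hk-u)\,\theta_n\,e^{2\pi in(1-\tau)u/h}\;g_{p,\,(hk,\,v+n\tau/h)} ,
\end{equation}
which has the form~\eqref{eq:center}. Its weighted sum~\eqref{eq:local} is at most
\[
\Bigl(\sum_k\omega(hk-u)\,e^{\nu|hk-u|}\Bigr)\Bigl(\sum_n|\theta_n|\,e^{\nu\tau|n|/h}\Bigr).
\]
The first factor is a continuous periodic function of $u$, and hence bounded. The second is finite and does not depend on $z$.

For Eq.~\eqref{eq:freq}, use the Fourier transform $\mathcal Ff(x)=\int f(\xi)e^{2\pi ix\xi}\,d\xi$, for which
\[
\mathcal F g_{1/p,\,(v,-u)}=\sqrt p\;e^{-2\pi iuv}\,g_{p,\,(u,v)} .
\]
Write Eq.~\eqref{eq:center} at the point $(v,-u)$ with $1/p$ in place of $p$, and apply $\mathcal F$ term by term. This expands $g_{p/(1-\tau),z}$ in the functions $g_{p,w}$ with $w=(u-n\tau/h,\,hk)$. Distances between the points are preserved, and the moduli of the coefficients are multiplied by $\sqrt{1-\tau}$, so the expansion is again localized. Finally, take the larger $C$ and the smaller $\nu$ of the two cases.
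\end{proof}

Rounding the frequency shifts the center by multiples of $\tau/h$. With $h=b$ and $\tau=ab$ these are multiples of $a$, so a center that has already been rounded to $a\Z$ stays there.

\begin{lemma}[Expansion on the lattice]\label{lem:lattice}
Let $a,b>0$ with $ab<1$, and let $0<q\le1$. There are $C,\nu>0$, depending only on $a,b,q$, such that every $z\in\mathbb R^2$ admits a $(C,\nu)$-localized expansion
\begin{equation}
g_{q,z}=\sum_{\lambda\in a\Z\times b\Z}c_\lambda\,g_{1,\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Put $P=1/(1-ab)$, so that $P>q$. Eq.~\eqref{eq:center} with $(p,h,\tau)=(P,a,1-q/P)$ expands $g_{q,z}$ in functions $g_{P,w}$ with $w\in a\Z\times\mathbb R$. Eq.~\eqref{eq:freq} with $(p,h,\tau)=(1,b,ab)$ expands each such $g_{P,w}$ in functions $g_{1,\lambda}$ with $\lambda\in a\Z\times b\Z$. Choose constants $(C_1,\nu)$ that serve for both steps, and substitute the second expansion into the first. Since $|\lambda-z|\le|\lambda-w|+|w-z|$, the result is $(C_1^2,\nu)$-localized.
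\end{proof}

\subsubsection{Proposition~\ref{prop:trunc}: Approximation by finitely many atoms}

\begin{proposition}\label{prop:trunc}
There are $C_0,\nu>0$, depending only on $a,b$, with the following property. Let $W$ be the Wigner function of the state~\eqref{eq:state}, let $L\ge0$, and suppose that $aK,bN\ge2R+L$. Then some real parameter vector $\bm\eta$ satisfies
\begin{equation}
\|\bm\eta\|_1\le C_0\frac s\kappa,\qquad \|W-\hW_{\bm\eta}\|_\infty\le C_0\frac s\kappa\,e^{-\nu L}.
\end{equation}
\end{proposition}

\begin{proof}
Let $S=\sum_j|\psi_j|$ and $\mu=e^{-\Delta^2/2}$. Distinct components have overlap at most $\mu$ in modulus, and $\sum_j|\psi_j|^2\ge S^2/s$. Therefore
\begin{equation}\label{eq:amp}
1=\braket{\psi|\psi}\ge(1+\mu)\sum_j|\psi_j|^2-\mu S^2\ge\frac\kappa s\,S^2 .
\end{equation}

By Eq.~\eqref{eq:cross}, $W_{\ket{\beta_j}\bra{\beta_\ell}}$ equals $g_{q,z_1}(r_1)\,g_{q,z_2}(r_2)$ times a constant of modulus $2/\pi$. Here $q=2/(\pi\sigma^2)<1$, and the points $z_m=(u_m,v_m)$ are given by
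\[
u_1+iu_2=\frac{\sigma(\beta_j+\beta_\ell)}2,\qquad v_1+iv_2=\frac{i(\beta_\ell-\beta_j)}{\pi\sigma}.
\]
In particular, $|z_1|,|z_2|\le2R$. Expand both factors by Lemma~\ref{lem:lattice}, with constants valid for both values of $\sigma$. For $\lambda_m=(ak_m,bn_m)$, the product $g_{1,\lambda_1}(r_1)\,g_{1,\lambda_2}(r_2)$ is the atom $G_{n,k}(r)$, and
\[
E_{n,k}:=\max\{0,\ |ak|-2R,\ |bn|-2R\}\le|\lambda_1-z_1|+|\lambda_2-z_2| .
\]
Summing over $j,\ell$ with weights $\psi_j\psi_\ell^*$ and using Eq.~\eqref{eq:amp} gives
\begin{equation}
W=\sum_{n,k\in\Z^2}c_{n,k}\,G_{n,k},\qquad \sum_{n,k}|c_{n,k}|\,e^{\nu E_{n,k}}\le C^2S^2\le C^2\frac s\kappa .
\end{equation}

Discard the terms with $|n|>N$ or $|k|>K$. They have $E_{n,k}\ge L$, and $|G_{n,k}(r)|\le1$, so the uniform error is at most $C^2(s/\kappa)e^{-\nu L}$. Now take the real part of the remaining sum. This does not increase the error, because $W$ is real. It gives a combination of the real features whose coefficients have $\ell_1$ norm at most $\sqrt2\,C^2s/\kappa$. Thus $C_0=\sqrt2\,C^2$ suffices.
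\end{proof}

\subsubsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:gabor}]
Choose
\[
t=C_0\frac s\kappa,\qquad L=\frac1\nu\log\Bigl(1+\frac{10t}{\sqrt\epsilon}\Bigr),\qquad
K=\Bigl\lceil\frac{2R+L}a\Bigr\rceil,\qquad N=\Bigl\lceil\frac{2R+L}b\Bigr\rceil .
\]
Proposition~\ref{prop:trunc} provides a feasible model within uniform distance $te^{-\nu L}\le\sqrt\epsilon/10$ of $W$, so Lemma~\ref{lem:lasso} applies. Since $N,K=O(R_*)$, we have $d_f=O(R_*^4)$, and the sample size~\eqref{eq:size} is of the order stated in Eq.~\eqref{eq:gaborN}. The same model remains feasible when $t,N,K$ are increased, so any larger parameters of the same orders work as well.
\end{proof}

\end{document}
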